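# The Minimax Regret of Decentralized Online Riemannian Optimization for Strongly Geodesically Convex Functions on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of agents that minimize $\mu$-strongly geodesically convex, $L$-Lipschitz losses on a manifold of bounded sectional curvature, each observing one gradient per round. Cai, Sahinoglu and Shahrampour bounded the network-averaged regret by $\mathcal O(\log T)$, with a coefficient proportional to a curvature factor times the inverse spectral gap. We determine the optimal coefficient on every connected network, up to universal constants. It is $\tau L^2/\mu$, where $\tau$ is an explicit graph invariant that involves neither curvature nor dimension. The invariant is at most of the order of the diameter and of the inverse square root of the spectral gap, and it can stay bounded while both grow polynomially. First, we give a deterministic algorithm that attains this coefficient. Next, we prove a matching lower bound for all deterministic gradient-based algorithms. It holds on every admissible domain, provided that $L/\mu$ is large enough relative to the domain.

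## I. Introduction

In distributed online optimization, $n$ agents receive private losses $f_{i,t}$, communicate along the edges of a graph, and are judged by the global loss $f_t=\frac1n\sum_i f_{i,t}$. When the decisions are rotations, subspaces or covariance matrices, they belong to a Riemannian manifold, and the regret may depend on both the network and the curvature.

Regret of order $\sqrt T$ for geodesically convex (g-convex) losses was obtained in [2], [3]. For strongly g-convex losses, Cai, Sahinoglu and Shahrampour [1, Theorem 3.2] bounded the regret averaged over the agents by
$$\mathcal O\Big(\frac{\zeta}{1-\sigma_2(W)}\cdot\frac{L^2}{\mu}\log T\Big).$$
Here $W$ is the mixing matrix and $\zeta$ collects their curvature constants. They asked whether the network factor can be reduced. On Hadamard manifolds, Hu, Qiu and Xu [4] have since obtained the curvature-free factor $(1-\sigma_2(W))^{-1/2}\log n$, using agents that observe and transmit whole loss functions.

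The available lower bound [5] concerns a single agent on a particular topology. It does not transfer to the averaged regret, because better-informed agents can have negative regret. This leaves the following question.

> *On a given network and a given manifold, what is the smallest coefficient of $\log T$ that gradient feedback can achieve?*

Three obstacles stand in the way. First, fast averaging uses signed weights, which have no meaning for points of a manifold. We apply them in a shared tangent space and absorb the curvature errors into strong convexity. Second, a few remote agents can ruin the spectral gap while carrying little of the loss. We average within a well-connected majority and use a filter whose overshoot pays for the delays of the others. Third, a lower bound must prevent agents from profiting from local information. We penalize disagreement in a way that gradients do not reveal, and we show by duality that a strategy that always profits would yield a fast averaging matrix.

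*Contributions:* Let $\tau$ be the network index of Definition II.1.

- **A curvature-free upper bound.** In the setting of [1], including positive curvature, we obtain regret $\mathcal O(\tau\frac{L^2}{\mu}\log T)$ plus a term independent of $T$ (Theorem III.3). A variant with two tangent vectors per message attains the factor $(1-\sigma_2(W))^{-1/2}$, with no $\log n$.
- **A matching lower bound on every network.** No deterministic algorithm improves the order $\tau L^2/\mu$, even with messages of unlimited size (Theorem IV.3).
- **Separation from the spectral gap.** There are networks with $\tau=\Theta(1)$ on which, for every $W$, the factor in [1] is $\Omega(n^{4/3})$ and the factor in [4] is $\Omega(n^{2/3}\log n)$ (Section V).

**Table I.** Order of the coefficient of $(L^2/\mu)\log T$, where $\gamma=1-\sigma_2(W)$ and the global loss is normalized as an average.

| Reference | Manifold | Feedback | Regret | Upper bound | Lower bound |
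|---|---|---|---|---|---|
| Wan et al. [5] | Euclidean | gradient | each agent | $\gamma^{-1/2}\log n$ | $\gamma^{-1/2}$, one topology |
| Cai et al. [1] | bounded curvature | gradient | averaged | $\zeta\gamma^{-1}$ | – |
| Hu et al. [4] | Hadamard | whole loss | each agent | $\gamma^{-1/2}\log n$ | from [5] |
| **This paper** | bounded curvature | gradient | averaged | $\tau$ | $\tau$, every network |

### A. Related Work

*(i) Online optimization in Euclidean spaces.* Logarithmic regret for strongly convex losses is due to [6], and it is optimal [7]. A decentralized version appears in [8]. Wan et al. [5] combined blocking with accelerated gossip, and our short-message variant follows that idea. For offline problems, Chebyshev gossip and tree aggregation are used in [9]. We also use interleaved copies to handle delay [10] and a normal-vector penalty to handle constraints [11]. Our lower bound builds on the quadratic game of [7] and the resisting oracles of [12].

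*(ii) Online Riemannian optimization.* Centralized logarithmic regret with a curvature-dependent coefficient was proved in [13]. The decentralized curvature-free bounds known to us require a Hadamard manifold, together with either access to whole losses [4] or horospherical convexity [14].

*(iii) Averaging on graphs.* One part of $\tau$ is a relative of the spread constant [15]. The other concerns approximation of the averaging projection by matrices of short range, which is studied qualitatively in [16]. To extract a large submatrix of small norm we use Grothendieck factorization, as in [17]. Bounding graph distances by Chebyshev polynomials follows [18].

## II. Preliminary

### A. Background on Riemannian Optimization

Let $\mathcal M$ be a complete Riemannian manifold with distance $d$, exponential map $\operatorname{Exp}$ and logarithm $\operatorname{Log}$. Parallel transport along the minimizing geodesic from $x$ to $y$ is written $\Gamma_x^y$. A set $\mathcal X$ is g-convex if it contains the minimizing geodesic between any two of its points. We write $\mathcal P_{\mathcal X}(x)$ for a point of $\mathcal X$ nearest to $x$, with a fixed rule for ties. A differentiable function $f$ is $\mu$-strongly g-convex on $\mathcal X$ if
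$$f(y)\ge f(x)+\langle\operatorname{grad}f(x),\operatorname{Log}_xy\rangle+\tfrac\mu2d^2(x,y)\qquad\text{for all }x,y\in\mathcal X .$$

### B. Network Model, Network Index, and Regret

The $n\ge2$ agents are the vertices of an undirected graph known to all of them. Its path distance is $\operatorname{hop}(i,j)$ and its diameter is $\Delta$.

In round $t$, agent $i$ selects $x_{i,t}\in\mathcal X$. The environment then selects the losses, and agent $i$ observes $\operatorname{grad}f_{i,t}(x_{i,t})$. Finally, neighbors exchange one message. As in [1], the regret is
$$\operatorname{Reg}(T)=\frac1n\sum_{i=1}^n\sum_{t=1}^Tf_t(x_{i,t})-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$
The minimax regret $\operatorname{Reg}^*(T)$ is the infimum over deterministic algorithms of the supremum over admissible losses.

For vectors $v_1,\dots,v_n$, put $\bar v=\frac1n\sum_iv_i$ and $\operatorname{dis}(v)=\frac1n\sum_i\|v_i-\bar v\|$. A map from input arrays $(h_{j,t})$ to output arrays $(v_{i,t})$ is *causal* if $v_{i,t}$ depends only on the inputs $h_{j,t'}$ with $t'\le t-\max\{1,\operatorname{hop}(i,j)\}$. The agents can evaluate any causal map by forwarding their inputs. A matrix $Q$ has *range* $s$ if $Q_{ij}=0$ whenever $\operatorname{hop}(i,j)>s$.

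**Definition II.1 (Network index).** A real symmetric $n\times n$ matrix $Q$ is a *mixer* if there is a vector $\psi$ with $\|\psi\|^2=n$ such that

- $Q\psi=\psi$, and the other $n-1$ eigenvalues of $Q$ lie in $[-\frac12,\frac12]$;
- $\psi_i\ge\frac12$ for at least $n/2$ agents.

Let $m$ be the least integer $s\ge1$ for which a mixer of range $s$ exists. Define
$$\omega=\max_{|A|\ge n/2}\ \frac1n\sum_{j=1}^n\sqrt{\operatorname{hop}(j,A)},\qquad \tau=m+\omega^2,$$
where $A$ ranges over sets of agents.

Thus $m$ measures how quickly some majority can average, and $\omega$ measures how far the agents can be from a majority.

### C. Assumptions

**Assumption II.2.** The graph is connected. The matrix $W$ is symmetric, doubly stochastic and of range one, and its second singular value satisfies $\sigma_2(W)<1$.

**Assumption II.3.** The sectional curvatures lie in $[K_{\min},K_{\max}]$. The set $\mathcal X$ is compact and g-convex, and its diameter satisfies
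$$0<D<r_{\rm cx}:=\tfrac12\min\{r_{\rm inj},\pi/\sqrt{K_{\max}}\}.$$
Here $r_{\rm inj}$ is the injectivity radius, and the second entry is $\infty$ if $K_{\max}\le0$.

**Assumption II.4.** Each $f_{i,t}$ is differentiable and $\mu$-strongly g-convex on $\mathcal X$, with $\mu>0$, and $\|\operatorname{grad}f_{i,t}\|\le L$ on $\mathcal X$.

These are the assumptions of [1], where the case $K_{\max}\le0$ is the Hadamard case $r_{\rm cx}=\infty$. Adding the strong convexity inequalities at two points gives $\mu D\le2L$. We write
$$\kappa=\max\{|K_{\min}|,|K_{\max}|\},\qquad k_W=\big\lceil(1-\sigma_2(W))^{-1/2}\big\rceil .$$

**Lemma II.5.** Under Assumption II.2, $1\le\tau\le\min\{2\Delta,\,3k_W\}$.

## III. Decentralized Online Riemannian Optimization: Upper Bound

Time is divided into blocks of $B=2\Delta$ rounds. All agents share an anchor $q_b\in\mathcal X$ during block $b$. Playing the anchor throughout the block would cost a factor $\Delta$, so each agent corrects it using recent gradients. The following property is all that we need from the correction.

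**Definition III.1.** A *tracker of cost $\Lambda$* is a causal map on arrays indexed by $t=1,\dots,B$, with the following property. For all inputs $h_{j,t}$ in the unit ball of a Euclidean space, the outputs satisfy $\|v_{i,t}\|\le2B$, and there are vectors $v_t^*$ such that
$$\frac12\Big\|\sum_{t=1}^B\bar h_t\Big\|^2+\sum_{t=1}^B\Big(\langle\bar h_t,v_t^*\rangle+\frac2n\sum_{i=1}^n\|v_{i,t}-v_t^*\|\Big)\le\Lambda B. \tag{1}$$

Fix a common point $q_1=q_2\in\mathcal X$, and set
$$\eta_b=\frac{32L}{\mu(b+b_0)},\qquad b_0=32000\max\Big\{1,\frac{\kappa L^2}{\mu^2},\frac{L}{\mu r_{\rm cx}}\Big\}.$$
In block $b$ the agents start a new copy of the tracker in $T_{q_b}\mathcal M$. With $t$ counted from the start of the block, the updates are
$$\tilde x_{i,t}=\operatorname{Exp}_{q_b}(\eta_bv_{i,t}/B),\qquad x_{i,t}=\mathcal P_{\mathcal X}(\tilde x_{i,t}), \tag{I}$$
$$h_{i,t}=\frac1{4L}\Gamma_{x_{i,t}}^{q_b}\big(\operatorname{grad}f_{i,t}(x_{i,t})+3L\nu_{i,t}\big), \tag{II}$$
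$$q_{b+2}=\mathcal P_{\mathcal X}\big(\operatorname{Exp}_{q_b}(-\eta_bH_b)\big),\qquad H_b=\frac1B\sum_{t=1}^B\bar h_t . \tag{III}$$
Here $\nu_{i,t}$ is the unit vector along $\operatorname{Log}_{x_{i,t}}\tilde x_{i,t}$, or zero if $\tilde x_{i,t}\in\mathcal X$. Hence $\|h_{i,t}\|\le1$. The agents compute $H_b$ during block $b+1$, by summing up a breadth-first tree and broadcasting the result. This takes at most $2\Delta$ exchanges.

*(a) Online optimization error:* The anchor step incurs a term proportional to $B\eta_b\|H_b\|^2$, which is cancelled by the first term of (1). The curvature errors carry a factor $\eta_b$ times a squared distance, so strong convexity absorbs them up to a summable remainder.

*(b) Network error:* What remains is proportional to $\Lambda\eta_b$ per block. The next lemma bounds $\Lambda$.

**Lemma III.2 (Network error).** Under Assumption II.2:

(a) There is a tracker of cost $1000\tau$.

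(b) There is a tracker of cost $7k_W$ that sends one vector to each neighbor per round.

**Theorem III.3.** Let Assumptions II.2–II.4 hold. With a tracker of cost $\Lambda$, Steps (I)–(III) satisfy, for every $T\ge1$,
$$\operatorname{Reg}(T)\le\frac{128\Lambda L^2}{\mu}\log\Big(1+\frac{T}{2\Delta b_0}\Big)+\frac{2\Delta b_0L^2}{\mu}.$$
In particular, this holds with $\Lambda=1000\tau$. It also holds with $\Lambda=7k_W$ for an algorithm whose messages contain at most two tangent vectors.

**Remark III.4.** The coefficient of the logarithm does not depend on the curvature, on $D$ or on the dimension. By contrast, the coefficient in [1] diverges as $D$ approaches $\pi/(2\sqrt{K_{\max}})$. The algorithm does not need to know $T$.

## IV. Decentralized Online Riemannian Optimization: Lower Bound

The lower bound uses random inputs whose average is large over a block, but which the agents cannot exploit without disagreeing.

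**Definition IV.1.** Let $M\ge1$. An *$(M,\Theta)$-hard block* of length $\ell$ is a random array $(h_{j,t})_{j\le n,\,t\le\ell}$, with finitely many possible values and entries in $[-1,1]$, such that
$$\mathbb E\Big(\sum_{t=1}^\ell\bar h_t\Big)^2\ge\Theta\ell,\qquad \mathbb E\sum_{t=1}^\ell\bar h_t\bar v_t\le M\,\mathbb E\sum_{t=1}^\ell\operatorname{dis}(v_t) \tag{2}$$
for every real-valued causal map $h\mapsto v$.

**Lemma IV.2.** Let $\varepsilon=10^{-9}$. Every connected network has

(a) a $(2,\omega^2/\pi)$-hard block, and

(b) a $(1/\varepsilon,\varepsilon^4m/2)$-hard block,

each of length at most $\Delta$.

Part (b) is the main step. If no mixer of short range exists, we find two Gaussian fields that have the same law on every small ball but whose averages have different variances. These fields rule out any local procedure for approximate majority, and the minimax theorem then supplies the hard block.

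As in [1], let $C_2=\sqrt{K_{\max}}D\cot(\sqrt{K_{\max}}D)$ if $K_{\max}>0$, and $C_2=1$ otherwise.

**Theorem IV.3.** There is a universal constant $c_*>0$ with the following property. Fix any network, manifold and domain satisfying Assumptions II.2 and II.3, and let $L\ge8\mu D/C_2$. Then, for all $T\ge T_0:=\Delta L^2/(\mu D)^2$,
$$\operatorname{Reg}^*(T)\ge c_*\,\frac{\tau L^2}{\mu}\log\frac T{T_0}.$$
Together with Theorem III.3, this gives
$$\operatorname{Reg}^*(T)=\Theta\Big(\frac{\tau L^2}{\mu}\log T\Big)$$
for all sufficiently large $T$, with universal implied constants.

**Remark IV.4.** Some lower bound on $L/(\mu D)$ is necessary, since no admissible loss exists when $L<\mu D/2$. The theorem already holds in dimension one.

**Remark IV.5.** In the proof, the losses of round $t$ depend only on randomness drawn in advance and on the decisions of round $t$. By conditioning on the algorithm's random seed, the bound extends in expectation to randomized algorithms whenever the environment sees the current decisions.

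## V. Examples

**Table II.** Orders of growth on standard networks.

| Network | $\Delta$ | $\tau$ |
|---|---|---|
| Ring | $n$ | $n$ |
| Square grid | $\sqrt n$ | $\sqrt n$ |
| Hypercube | $\log n$ | $\sqrt{\log n}$ |
| Bounded-degree expander | $\log n$ | $1$ |
| Expander with a pendant path of $k\le n/4$ agents | $k+\log n$ | $1+k^3/n^2$ |

In the first four rows, the upper bounds follow from Lemma II.5, since the hypercube and the expander admit spectral gaps of order $1/\log n$ and $1$. For the lower bounds, take $A$ to be half of the ring, half of the grid, or the hypercube vertices of at most median weight. On these networks, therefore, the factor $(1-\sigma_2(W))^{-1/2}$ for the usual lazy weights is optimal for the averaged regret.

In the last row, padding a mixer of the expander with zeros gives $m=\mathcal O(1)$. Any majority $A$ contains at least a quarter of the expander. By (3) below, the expander vertices have average distance $\mathcal O(1)$ to $A$. The path vertices have distance at most $k+\mathcal O(\log n)$, so $\omega=\mathcal O(1+k^{3/2}/n)$. Taking $A$ to be the expander gives $\omega=\Omega(k^{3/2}/n)$.

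On this graph, let $\varphi_i$ be the distance from agent $i$ to the expander. Every $W$ satisfies $\varphi^\top(I-W)\varphi\le k$, while $\sum_i(\varphi_i-\bar\varphi)^2\ge k^3/4$. Hence $1-\sigma_2(W)\le4/k^2$. The choice $k=\lfloor n^{2/3}\rfloor$ gives the separation stated in the introduction.

## VI. Conclusion, Limitations, and Future Work

For the problem of [1], the optimal coefficient of $\log T$ has order $\tau L^2/\mu$ on every network. Curvature enters our upper bound only through the constant $b_0$.

The numerical constants are far from sharp. The additive term is also larger than that of [1], so the improvement concerns long horizons. The tracker attaining $\tau$ forwards up to $n$ tangent vectors per message, and it is open whether short messages suffice. The lower bound does not cover uniformly smooth losses, access to whole loss functions, or randomized algorithms facing an oblivious environment. We have not treated bandit feedback. Finally, we do not know whether $m$ can be of larger order than $1+\omega^2$.

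## VII. Appendix

Throughout, $J=\mathbf 1\mathbf 1^\top/n$, and matrix norms are operator norms.

### A. Proof of Lemma II.5

The matrix $J$ is a mixer of range $\Delta$, and $\omega^2\le\Delta$. Hence $m\le\Delta$ and $\tau\le2\Delta$.

Write $k=k_W$ and $\sigma=\sigma_2(W)$, and let $T_k$ be the Chebyshev polynomial of degree $k$. Put $Q_W=T_k(W/\sigma)/T_k(1/\sigma)$, or $Q_W=W$ if $\sigma=0$. Since $T_k(1/\sigma)\ge1+k^2(1/\sigma-1)\ge2$, we have $Q_W\mathbf 1=\mathbf 1$ and $\|Q_W-J\|\le\frac12$. Thus $m\le k$.

Let $|A|=an$, and let $F_l=\{j:\operatorname{hop}(j,A)>lk\}$ for $l\ge0$. The vector $Q_W^l\mathbf 1_A$ vanishes on $F_l$, so
$$a^2|F_l|\le\|(Q_W^l-J)\mathbf 1_A\|^2\le4^{-l}\|\mathbf 1_A-a\mathbf 1\|^2=4^{-l}na(1-a).$$
Consequently,
$$\frac1n\sum_j\operatorname{hop}(j,A)\le\frac kn\sum_{l\ge0}|F_l|\le\frac{4k}3\cdot\frac{1-a}a. \tag{3}$$
Taking $a\ge\frac12$ and using Jensen's inequality gives $\omega^2\le4k/3$. ∎

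### B. Proof of Lemma III.2

We first prove (a). Let $Q$ be a mixer of range $m$ with eigenvector $\psi$, and let $A=\{c:\psi_c\ge\frac12\}$.

*Step 1: Averaging inside $A$.* For $l\ge0$ and $c,c'\in A$, define
$$P_l(c,c')=\frac n{|A|}\cdot\frac{(Q^l)_{cc'}}{\psi_c\psi_{c'}}.$$
This matrix has range $lm$. Let $J_A$ be the $A\times A$ matrix with all entries $1/|A|$. We have $\|Q^l-\psi\psi^\top/n\|\le2^{-l}$, and both $n/|A|$ and $1/\psi_c$ are at most $2$. Therefore
$$\|P_l-J_A\|\le8\cdot2^{-l}. \tag{4}$$

*Step 2: Routing to $A$.* We couple the uniform distribution on all agents with the uniform distribution on $A$, at minimum cost for the metric $\sqrt{\operatorname{hop}}$. By Kantorovich–Rubinstein duality [19], this cost equals the maximum of
$$\frac1n\sum_j\varphi_j\Big(1-\frac n{|A|}\mathbf 1_A(j)\Big)$$
over functions $\varphi$ that are $1$-Lipschitz for that metric.

Subtracting a constant does not change this expression, so we may assume that zero is a median of $\varphi$. Both $\{\varphi\le0\}$ and $\{\varphi\ge0\}$ then contain at least $n/2$ agents. By the Lipschitz property, the positive and negative parts of $\varphi$ each have mean at most $\omega$. The bracket lies in $[-1,1]$, so the cost is at most $2\omega$.

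Let $\mathsf E$ denote the average over pairs $(j,c)$ under an optimal coupling. Put
$$\delta=1+\operatorname{hop}(j,c)\le B,\qquad \beta=\mathsf E\sqrt\delta\le1+2\omega .$$

*Step 3: The tracker.* Extend the inputs by zero to all $t\in\mathbb Z$, and define
$$y_{c,t}=\mathsf E[h_{j,t-\delta}\mid c],\qquad y_t=\mathsf E\,h_{j,t-\delta}=\frac1{|A|}\sum_{c\in A}y_{c,t}.$$
These vectors have norm at most one. Moreover, $\sum_ty_t=\sum_t\bar h_t$ and $\sum_t\|y_t\|\le B$. The weights
$$\alpha_k=1+\mathsf E\frac{(\delta-k)_+}{\beta\sqrt\delta},\qquad k\ge0,$$
decrease from $\alpha_0=2$ to $1$. Set
$$v_t^*=-\sum_{k\ge1}\alpha_ky_{t-k},\qquad \hat v_{c,t}=-\sum_{k\ge1}\alpha_k\sum_{c'\in A}P_{\lfloor k/m\rfloor}(c,c')\,y_{c',t-k}.$$
The output $v_{i,t}$ is the projection of $\mathsf E[\hat v_{c,t-\delta}\mid j=i]$ onto the ball of radius $2B$.

An input of agent $j'$ reaches this output through some $c',c\in A$, with a lag of at least $2+\operatorname{hop}(j',c')+\operatorname{hop}(c',c)+\operatorname{hop}(c,i)$. The map is therefore causal. Since $\|v_t^*\|\le2B$, the projection does not increase the distance to $v_t^*$.

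*Step 4: The cost of the delays.* By (4) and the Cauchy–Schwarz inequality,
$$\frac1{|A|}\sum_{c\in A}\|\hat v_{c,t}-v_t^*\|\le16\sum_{k\ge1}2^{-\lfloor k/m\rfloor}\le32m,$$
and the left side vanishes for $t\le0$. Put $V_\delta=\sum_{t\in\mathbb Z}\|v_t^*-v_{t-\delta}^*\|$. The triangle inequality gives
$$\sum_{t=1}^B\frac1n\sum_i\|v_{i,t}-v_t^*\|\le32mB+\mathsf EV_\delta . \tag{5}$$
Shifting the time index gives
$$\sum_t\langle\bar h_t-y_t,v_t^*\rangle=\mathsf E\sum_t\langle h_{j,t},v_t^*-v_{t+\delta}^*\rangle\le\mathsf EV_\delta . \tag{6}$$

Let $Y_t^\delta=y_t+\dots+y_{t-\delta+1}$, which vanishes outside $1\le t\le3B$. Since $y_t-y_{t-\delta}=Y_t^\delta-Y_{t-1}^\delta$, summation by parts yields
$$v_t^*-v_{t-\delta}^*=-\alpha_1Y_{t-1}^\delta+\sum_{k\ge2}(\alpha_{k-1}-\alpha_k)Y_{t-k}^\delta .$$
Hence $V_\delta\le3\sum_t\|Y_t^\delta\|$.

*Step 5: The gain from the overshoot.* Expanding the squares gives $\sum_t\|Y_t^\delta\|^2=\sum_{t,t'}(\delta-|t-t'|)_+\langle y_t,y_{t'}\rangle$. It follows that
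$$\Big\|\sum_ty_t\Big\|^2+\mathsf E\sum_t\frac{\|Y_t^\delta\|^2}{\beta\sqrt\delta}=\sum_{t,t'}\alpha_{|t-t'|}\langle y_t,y_{t'}\rangle=2\sum_t\|y_t\|^2-2\sum_t\langle y_t,v_t^*\rangle .$$
Combine this identity with (5), (6) and $\sum_t\|y_t\|^2\le B$. The left side of (1) is then at most
$$B+64mB+\mathsf E\sum_{t=1}^{3B}\Big(9\|Y_t^\delta\|-\frac{\|Y_t^\delta\|^2}{2\beta\sqrt\delta}\Big)\le B\Big(1+64m+\frac{243}2\beta^2\Big),$$
because each summand is at most $\frac{81}2\beta\sqrt\delta$. Since $\beta^2\le2+8\omega^2$ and $m\ge1$, this is at most $1000\tau B$. This proves (a).

*Proof of (b).* Divide the block into consecutive groups of $k=k_W$ rounds, indexed by $l\ge0$; the last group may be shorter. Start from $S^0=0$. During group $l$, agent $i$ outputs the projection of $-S_i^l$ onto the ball of radius $2B$. In the same rounds, the agents compute $Q_WS^l$ by the three-term Chebyshev recurrence. They then set
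$$S_i^{l+1}=(Q_WS^l)_i+\sum_{t\in\text{group }l}h_{i,t}.$$

The root-mean-square deviation $s_l$ of $S^l$ from its mean satisfies $s_{l+1}\le s_l/2+k$, so $s_l\le2k$. Take $v_t^*=-\sum_{t'<t}\bar h_{t'}$. During group $l$, this vector is within $k$ of $-\bar S^l$. Hence $\frac1n\sum_i\|v_{i,t}-v_t^*\|\le3k$. Finally,
$$\frac12\Big\|\sum_t\bar h_t\Big\|^2+\sum_t\langle\bar h_t,v_t^*\rangle=\frac12\sum_t\|\bar h_t\|^2\le\frac B2 .$$
Thus (1) holds with $\Lambda=7k$. ∎

### C. Proof of Theorem III.3

We use the following standard comparison results [20].

- Balls of radius less than $r_{\rm cx}$ are g-convex.
- For $\|w\|<r_{\rm cx}$, the differential of $\operatorname{Exp}_x$ at $w$ has norm at most $\sinh(\sqrt\kappa\|w\|)/(\sqrt\kappa\|w\|)$.
- Where $r=d(x,u)<2r_{\rm cx}$, the function $\frac12d^2(\cdot,u)$ is smooth and has gradient $-\operatorname{Log}_xu$. Its Hessian has radial eigenvalue $1$, and its other eigenvalues lie in $[g_2(r),\sqrt\kappa r\coth(\sqrt\kappa r)]$. Here $g_2(r)=\sqrt{K_{\max}}r\cot(\sqrt{K_{\max}}r)$ if $K_{\max}>0$, and $g_2=1$ otherwise.

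Multiply distances by $\mu/L$ and losses by $\mu/L^2$. We may then assume that
$$L=\mu=1,\qquad D\le2,\qquad \eta_b\le10^{-3}\min\{1,1/\kappa,r_{\rm cx}\}.$$

**Lemma VII.1.** Let $q\in\mathcal X$ and $\eta\le10^{-3}r_{\rm cx}$, and let $\mathcal U$ be the closed ball of radius $4\eta$ around $q$. For $u\in\mathcal X\cup\mathcal U$, put $R_u=d(q,u)+4\eta$. Then, for all $x,y\in\mathcal U$,
$$\|\operatorname{Log}_xu-\operatorname{Log}_xy-\Gamma_y^x\operatorname{Log}_yu\|\le\kappa R_u^2\,d(x,y), \tag{7}$$
$$\big|d^2(y,u)-d^2(x,u)+2\langle\operatorname{Log}_xy,\operatorname{Log}_xu\rangle-d^2(x,y)\big|\le\kappa R_u^2\,d^2(x,y). \tag{8}$$

*Proof.* On $\mathcal U$, the distance to $u$ is at most $R_u\le\frac32r_{\rm cx}$. We have $a\coth a\le1+a^2$ for $a\ge0$, and $a\cot a\ge1-a^2$ for $0\le a\le3\pi/4$. Hence the Hessian of $\frac12d^2(\cdot,u)$ is within $\kappa R_u^2$ of the identity on $\mathcal U$. Integrating once along the geodesic from $x$ to $y$ gives (7), and integrating twice gives (8). ∎

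For the nearby points $\tilde x$ projected below, first-order optimality of $x=\mathcal P_{\mathcal X}(\tilde x)$ gives
$$\langle\operatorname{Log}_x\tilde x,\operatorname{Log}_xu\rangle\le0\qquad\text{for all }u\in\mathcal X. \tag{9}$$

Fix $u\in\mathcal X$ and a complete block $b$. Write $q=q_b$, $\eta=\eta_b$, $z=\operatorname{Log}_qu$, $d_b=d(q_b,u)$ and $R=R_u$. The points $\tilde x_{i,t}$ are within $2\eta$ of $q$. Since $q\in\mathcal X$, their projections are within $4\eta$ of $q$.

*Step 1: One agent in one round.* We omit the indices $i,t$. Let $w=\eta v/B$, $e=d(x,\tilde x)$ and $g=\operatorname{grad}f(x)+3\nu$. Then $\|g\|\le4$ and $\langle g,\operatorname{Log}_x\tilde x\rangle\ge2e$. Strong convexity and (9) give
$$f(x)-f(u)\le\langle g,\operatorname{Log}_x\tilde x-\operatorname{Log}_xu\rangle-2e-\tfrac12d^2(x,u).$$

Apply (7) with $y=q$, once to $u$ and once to $\tilde x$. Since $R_{\tilde x}\le6\eta\le\frac32R$, the vector $\operatorname{Log}_x\tilde x-\operatorname{Log}_xu$ is within $13\kappa\eta R^2$ of $\Gamma_q^x(w-z)$. Also $d^2(x,u)\ge\frac12d_b^2-16\eta^2$. Therefore
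$$f(x)-f(u)\le4\langle h,w-z\rangle-2e-\tfrac14d_b^2+8\eta^2+52\kappa\eta R^2. \tag{10}$$

*Step 2: From local to global losses.* Let $w_t^*=\eta v_t^*/B$. The map $\operatorname{Exp}_q$ is $2$-Lipschitz on the ball of radius $2\eta$, and the losses are $1$-Lipschitz. Thus
$$\frac1n\sum_i\big(f_t(x_{i,t})-f_{i,t}(x_{i,t})\big)\le\frac1{n^2}\sum_{i,j}d(x_{i,t},x_{j,t})\le\frac2n\sum_ie_{i,t}+\frac4n\sum_i\|w_{i,t}-w_t^*\|.$$

Add the average of (10) over the agents, using $\langle h_{i,t},w_{i,t}\rangle\le\langle h_{i,t},w_t^*\rangle+\|w_{i,t}-w_t^*\|$. The terms $e_{i,t}$ cancel. Now sum over the block and apply (1). The regret $\operatorname{Reg}_b$ of this block against $u$ satisfies
$$\operatorname{Reg}_b\le4\Lambda\eta+B\Big(-4\langle H_b,z\rangle-2\eta\|H_b\|^2-\tfrac14d_b^2+8\eta^2+52\kappa\eta R^2\Big). \tag{11}$$

*Step 3: The anchor step.* Let $\tilde q=\operatorname{Exp}_q(-\eta H_b)$. Both $d(q,\tilde q)$ and $d(q_{b+2},\tilde q)$ are at most $\eta$. Apply (8) to the pairs $(q_{b+2},\tilde q)$ and $(q,\tilde q)$, using (9) for the first. This gives
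$$d_{b+2}^2-\kappa R^2\eta^2\le d^2(\tilde q,u)\le d_b^2+2\eta\langle H_b,z\rangle+\eta^2\|H_b\|^2+\kappa R^2\eta^2 .$$

Substituting into (11) raises the curvature term to $56\kappa\eta R^2$. Since $\kappa\eta\le10^{-3}$ and $R^2\le2d_b^2+32\eta^2$, this term is at most $\frac18d_b^2+2\eta^2$. With $2/\eta_b=(b+b_0)/16$, we obtain
$$\operatorname{Reg}_b\le4\Lambda\eta_b+B\Big(\frac{b-2+b_0}{16}\,d_b^2-\frac{b+b_0}{16}\,d_{b+2}^2+10\eta_b^2\Big).$$

*Step 4: Summation.* The distance terms telescope separately over odd and even $b$, to a total of at most $b_0D^2/8\le b_0/2$. Moreover,
$$10\sum_b\eta_b^2\le\frac{10240}{b_0}\le1,\qquad \sum_{b\le T/B}\eta_b\le32\log\Big(1+\frac T{Bb_0}\Big).$$
An incomplete final block costs at most $BD\le2B$. The additive terms total at most $B(b_0/2+3)\le Bb_0$. Undoing the scaling completes the proof. ∎

### D. Proof of Lemma IV.2

*Proof of (a).* Let $A$ attain the maximum defining $\omega$, and put $\delta_j=\operatorname{hop}(j,A)$ and $\ell=\Delta$. Take independent standard Gaussians $Z_1,\dots,Z_{2\ell}$. Set $h_{j,t}=0$ for $j\in A$, and
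$$h_{j,t}=\operatorname{sign}(Z_t+\dots+Z_{t+\delta_j-1})\qquad\text{for }j\notin A.$$

For $i\in A$, a causal output $v_{i,t}$ depends only on $Z_1,\dots,Z_{t-1}$. The average $\bar h_t$ is centered and depends only on $Z_t,Z_{t+1},\dots$. Hence $\mathbb E\bar h_tv_{i,t}=0$, and
$$\mathbb E\bar h_t\bar v_t=\frac1{|A|}\sum_{i\in A}\mathbb E\,\bar h_t(\bar v_t-v_{i,t})\le2\,\mathbb E\operatorname{dis}(v_t).$$

Let $S=\sum_kZ_k$. Then $\mathbb Eh_{j,t}S=\sqrt{2\delta_j/\pi}$, so $\mathbb E[S\sum_t\bar h_t]=\ell\omega\sqrt{2/\pi}$. Since $\mathbb ES^2=2\ell$, the Cauchy–Schwarz inequality gives $\mathbb E(\sum_t\bar h_t)^2\ge\ell\omega^2/\pi$.

*Proof of (b).* If $m=1$, take $\ell=1$ and give every agent the same uniform random sign. Causal outputs are then constant, so (2) holds. Assume now that $m\ge2$. Put $s=m-1$, so that no mixer of range $s$ exists.

*Step 1: A semidefinite program.* Consider
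$$\vartheta=\min\Big\{\tfrac1n\operatorname{tr}E:\ E\text{ diagonal},\ Q\text{ symmetric of range }s,\ -E\preceq J-Q\preceq E\Big\}.$$
Attach multipliers $X/(2n)$ and $Y/(2n)$ to the upper and lower constraints. The dual program is
$$\max\Big\{\frac{\mathbf 1^\top(X-Y)\mathbf 1}{2n^2}:\ X,Y\succeq0,\ X_{ii}=Y_{ii}=1,\ X_{ij}=Y_{ij}\text{ if }\operatorname{hop}(i,j)\le s\Big\}.$$
Both programs are strictly feasible, at $(E,Q)=(2I,0)$ and at $X=Y=I$. Their optimal values are therefore equal and attained.

We claim that $\vartheta>0.01$. Suppose otherwise, and take an optimal pair $(E,Q)$. Since $E\succeq0$, the set $C=\{i:E_{ii}\le0.1\}$ has at least $0.9n$ elements. Let $Q'$ be $Q$ with the rows and columns outside $C$ set to zero. Then
$$\|Q'-\mathbf 1_C\mathbf 1_C^\top/n\|\le0.1 .$$
By Weyl's inequality, the largest eigenvalue $\lambda_1$ of $Q'$ is at least $0.8$, and the others lie in $[-0.1,0.1]$.

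Write a corresponding eigenvector of squared norm $n$ as $\psi=a\mathbf 1_C+w$, with $a\ge0$ and $w\perp\mathbf 1_C$. Projecting $Q'\psi=\lambda_1\psi$ onto $\mathbf 1_C^\perp$ gives $\|w\|\le\sqrt n/8$. It follows that $a\ge0.99$, and that $|w_i|>0.4$ for at most $0.1n$ indices. Thus $\psi_i\ge\frac12$ for at least $0.8n$ agents, and $Q'/\lambda_1$ is a mixer of range $s$. This contradiction proves the claim.

Let $(X,Y)$ be dual optimal. For $g\sim\mathcal N(0,X)$ and $g\sim\mathcal N(0,Y)$, denote the standard deviations of $\bar g$ by $\sigma_X$ and $\sigma_Y$. Then $\sigma_X^2-\sigma_Y^2=2\vartheta>0.02$, so
$$0.1\le\sigma_X\le1,\qquad\sigma_Y\le0.99\,\sigma_X. \tag{12}$$
The two Gaussian laws agree on every graph ball of radius $r=\lfloor s/2\rfloor$.

*Step 2: No local rule always profits.* Put
$$\Sigma=\varepsilon^2\mathbb Z\cap[-1,1],\qquad\mathcal H=\{h\in\Sigma^n:|\bar h|\ge\varepsilon^2\}.$$
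A *local rule* is a map $v:\Sigma^n\to\mathbb R^n$ in which $v_i(h)$ depends only on the $h_j$ with $\operatorname{hop}(i,j)\le r$. Define
$$\Pi(v,h)=\bar h\,\bar v(h)-\varepsilon^{-1}\operatorname{dis}(v(h)).$$
We claim that no local rule satisfies $\Pi(v,h)>0$ for all $h\in\mathcal H$.

Suppose that $v$ does. For $h\in\mathcal H$, the mean $\bar v$ then has the sign of $\bar h$, and $\operatorname{dis}(v)<\varepsilon|\bar v|$. Let $U(h)$ be the fraction of agents with $v_i(h)>0$. Markov's inequality gives
$$U>1-\varepsilon\ \text{ if }\bar h\ge\varepsilon^2,\qquad U<\varepsilon\ \text{ if }\bar h\le-\varepsilon^2 .$$

Draw $g$ from either Gaussian law, and let $h_j$ be the point of $\Sigma$ nearest to $\varepsilon(g_j-\sigma_X)$. Then
$$|h_j-\varepsilon(g_j-\sigma_X)|\le\varepsilon^2+\varepsilon^2(g_j-\sigma_X)^2,$$
and hence $\mathbb E|\bar h/\varepsilon-(\bar g-\sigma_X)|\le3\varepsilon$. Outside an event of probability at most $10^{-4}$, this difference is at most $5\cdot10^{-5}$. Outside that event, by (12), $\bar g\ge1.001\sigma_X$ implies $\bar h\ge\varepsilon^2$, and $\bar g\le0.999\sigma_X$ implies $\bar h\le-\varepsilon^2$.

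Let $\Psi$ be the upper tail of the standard Gaussian. Since $0.999/0.99>1.009$, we obtain
$$\mathbb E_XU\ge\Psi(1.001)-10^{-4}-\varepsilon,\qquad\mathbb E_YU\le\Psi(1.009)+10^{-4}+\varepsilon .$$
The Gaussian density exceeds $0.2$ on $[1.001,1.009]$, so $\mathbb E_XU>\mathbb E_YU$. But each $v_i(h)$ has the same distribution under both laws, so $\mathbb E_XU=\mathbb E_YU$. This contradiction proves the claim.

*Step 3: The hard block.* Local rules form a finite-dimensional space. On this space, $\Pi(\cdot,h)$ is continuous, concave and positively homogeneous. Apply the minimax theorem to the local rules bounded by one and the distributions on $\mathcal H$. By Step 2, some distribution satisfies $\mathbb E\,\Pi(v,h)\le0$ for all such rules. By homogeneity, this holds for all local rules.

Draw $h$ from this distribution, and put $h_{j,t}=h_j$ for $t\le\ell:=r+1$. In each of these rounds, a causal output is a local rule. This gives the second condition in (2) with $M=1/\varepsilon$. The first follows from $(\sum_t\bar h_t)^2\ge\varepsilon^4\ell^2$ and $\ell\ge m/2$. Finally, $\ell\le m\le\Delta$. ∎

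### E. Proof of Theorem IV.3

We show that any $(M,\Theta)$-hard block of length $\ell\le\Delta$ implies
$$\operatorname{Reg}^*(T)\ge\frac{\Theta L^2}{3200M^2\mu}\log\frac T{T_0}. \tag{13}$$
By Lemma IV.2, some hard block has $\Theta/M^2\ge\varepsilon^6\tau/4$, so (13) proves the theorem. Fix a deterministic algorithm, and put $c=L/10$ and $\lambda=c/(2M)$.

*Step 1: Base losses.* Let $\gamma:[-D/2,D/2]\to\mathcal X$ be a unit-speed geodesic realizing the diameter. Denote its endpoints by $e_\pm=\gamma(\pm D/2)$ and its midpoint by $o$. By Hessian comparison, the distance from any point of $\mathcal X$ is g-convex on $\mathcal X$.

Let $\rho(r)=r+\frac2D(D/4-r)_+^2$ for $r\ge0$. This function is convex, nondecreasing and $1$-Lipschitz, with $\rho'(0)=0$. Define
$$p(x)=\rho(d(x,e_-))-\frac D2,\qquad\tilde p(x)=\frac D2-\rho(d(x,e_+)).$$
Both $p$ and $-\tilde p$ are differentiable, g-convex and $1$-Lipschitz. The triangle inequality gives $p\ge\tilde p$. For $|r|\le D/4$ we have $p(\gamma(r))=\tilde p(\gamma(r))=r$. In particular, $|p(x)|\le d(x,o)$.

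Next define
$$\Phi(x)=\mu d^2(x,o)+\frac\mu{C_2}\big(d(x,o)-D/3\big)_+^2 .$$
Both summands are differentiable and g-convex. Where $d(x,o)\le2D/3$, we have $g_2\ge\frac\pi3\cot\frac\pi3>\frac12$, so the first has Hessian at least $\mu$. Where $d(x,o)\ge2D/3$, the second has Hessian at least $\mu$, because $g_2\ge C_2$. Thus $\Phi$ is $\mu$-strongly g-convex. Its gradient has norm at most $4\mu D/C_2\le L/2$.

For $|z|\le2$, the base loss is
$$F_z=\Phi+c(p-\tilde p)-\lambda zp .$$
Since $\lambda|z|\le c$, it is $\mu$-strongly g-convex, and its gradient has norm at most $L/2+3c$.

*Step 2: A random sequence.* Let $N=\lfloor T/\ell\rfloor$, $a=4\mu D/L\le\frac12$ and $b_1=\lceil2/a^2\rceil$. Divide time into $N$ blocks of length $\ell$ and a remainder, and start from $\theta_1=0$.

Block $b$ is *active* if $b>b_1$ and $|\theta_b|\le a$. In an active block, draw an independent copy $h$ of the hard block. In any other block, set $h=0$. Define
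$$z_{j,t}=\theta_b+h_{j,t},\qquad H_b=\frac1\ell\sum_{t\in\text{block }b}\bar h_t,\qquad\theta_{b+1}=\theta_b+\frac{H_b}b .$$
In the remaining rounds, set $h=0$ and $z_{j,t}=\theta_{N+1}$.

Always $|\theta_b|\le a+1/b_1\le2a$, so $|z_{j,t}|\le2$. By induction, $\theta_{N+1}$ is the mean of $\bar z_t$ over the first $N\ell$ rounds. Applying (2) to the constant outputs $\pm1$ shows that $(\theta_b)$ is a martingale. Hence $\mathbb E\theta_b^2\le1/b_1\le a^2/2$, and each block $b>b_1$ is active with probability at least $\frac12$. Therefore
$$\ell\,\mathbb EH_b^2\ge\Theta/2\qquad\text{for }b_1<b\le N. \tag{14}$$

Our comparator is $u=\gamma(p^*)$, where $p^*=\lambda\theta_{N+1}/(2\mu)$. Note that $|p^*|\le D/5$.

*Step 3: Hidden penalties.* Run the algorithm on the losses $F_{z_{j,t}}$, and let $x_{j,t}$ be its decisions. Fix $\varsigma>0$. Choose a convex, nondecreasing, $1$-Lipschitz $C^1$ function $\chi$ that vanishes on $(-\infty,\varsigma/2]$ and satisfies $\chi(r)\ge r_+-\varsigma$. Writing $\vee$ and $\wedge$ for maximum and minimum, define
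$$k_{j,t}(x)=c\,\chi\big(p(x)-(p(x_{j,t})\vee p^*)\big)+c\,\chi\big((\tilde p(x_{j,t})\wedge p^*)-\tilde p(x)\big),$$
$$f_{j,t}=F_{z_{j,t}}+k_{j,t}.$$
These losses satisfy Assumption II.4, since $k_{j,t}$ is g-convex and $L/2+5c=L$. The penalty $k_{j,t}$ vanishes at $u$ and in a neighborhood of $x_{j,t}$. By induction on $t$, the algorithm receives the same gradients and makes the same decisions on the losses $f_{j,t}$.

Fix a round, and write $p_i=p(x_{i,t})$ and $\tilde p_i=\tilde p(x_{i,t})$. Then
$$\begin{aligned}\frac{k_{j,t}(x_{i,t})+k_{i,t}(x_{j,t})}c+4\varsigma&\ge|(p_i\vee p^*)-(p_j\vee p^*)|+|(\tilde p_i\wedge p^*)-(\tilde p_j\wedge p^*)|\\&\ge|p_i-p_j|-(p_i-\tilde p_i)-(p_j-\tilde p_j).\end{aligned}$$
Average this over $i$ and $j$. The terms $p_i-\tilde p_i$ cancel against those in the base losses. Using $\Phi\ge\mu p^2$ and $\frac1{n^2}\sum_{i,j}|p_i-p_j|\ge\operatorname{dis}(p)$, we get
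$$\frac1n\sum_if_t(x_{i,t})\ge\frac1n\sum_i\big(\mu p_i^2-\lambda\bar z_tp_i\big)+\frac c2\operatorname{dis}(p)-2c\varsigma .$$
In block $b$, we have $\mu p_i^2-\lambda\theta_bp_i\ge-\lambda^2\theta_b^2/(4\mu)$. Since $c/2=\lambda M$, it follows that
$$\frac1n\sum_if_t(x_{i,t})\ge-\frac{\lambda^2\theta_b^2}{4\mu}+\lambda\big(M\operatorname{dis}(p)-\bar h_t\bar p\big)-2c\varsigma. \tag{15}$$

*Step 4: Conclusion.* Condition on the blocks before $b$. The feedback of agent $j$ in round $t$ is a function of $h_{j,t}$ and $x_{j,t}$, and messages travel one edge per round. Hence $h\mapsto(p(x_{i,t}))$ is a causal map on block $b$. By (2), the middle term of (15) has a nonnegative expected sum over an active block. In all other rounds it is nonnegative because $h=0$.

Over the first $N\ell$ rounds, the comparator has total loss $-N\ell\lambda^2\theta_{N+1}^2/(4\mu)$. In each remaining round, (15) with $b=N+1$ shows that the regret against $u$ is at least $-2c\varsigma$. Orthogonality of the martingale increments and (14) now give
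$$\begin{aligned}\mathbb E\operatorname{Reg}(T)+2c\varsigma T&\ge\frac{\lambda^2\ell}{4\mu}\sum_{b=1}^N\mathbb E\big(\theta_{N+1}^2-\theta_b^2\big)\\&=\frac{\lambda^2\ell}{4\mu}\sum_{b=1}^N\frac{\mathbb EH_b^2}b\ \ge\ \frac{\lambda^2\Theta}{8\mu}\log\frac{N+1}{b_1+1}.\end{aligned}$$

Finally, $N+1\ge T/\Delta$ and $b_1+1\le L^2/(\mu D)^2$. Some realization of the losses attains at least the expected regret. Letting $\varsigma\to0$ and substituting $\lambda=L/(20M)$ proves (13). ∎

### F. Constant Terms

The coefficient of the logarithm in Theorem III.3 is $128000\,\tau L^2/\mu$ for tracker (a) and $896\,k_WL^2/\mu$ for tracker (b). In Theorem IV.3, one may take $c_*=\varepsilon^6/12800$ with $\varepsilon=10^{-9}$. Hard block (a) alone gives the coefficient $\omega^2L^2/(12800\pi\mu)$. None of these constants has been optimized.
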